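\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\Lin}{\mathcal L}
\newcommand{\real}{\mathrm{Re\,}}
\newcommand{\Ker}{\mathrm{Ker\,}}
\newcommand{\Img}{\mathrm{Im\,}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Complete stabilizability, exact null controllability and finite descent: the exact scope of the Megan--Zabczyk theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

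\begin{document}
\maketitle

\begin{abstract}
We determine the $C_0$-semigroups for which complete stabilizability is equivalent to exact null controllability for every input operator. They are exactly the semigroups whose ranges are eventually constant. For bounded input operators in Hilbert spaces, stabilizability is meant by bounded feedback. The result also holds in Banach spaces and for admissible input operators, with stabilizability in the open-loop sense. We find the critical decay rate which forces null controllability. For completely stabilizable systems in Hilbert spaces with finitely many inputs, the same range condition decides whether null controllability holds under all small distributed input delays. For neutral type systems, it means that the spectrum lies in a vertical strip.
\end{abstract}
\textbf{Keywords:} Complete stabilizability, exact null controllability, descent, surjectivity spectrum, neutral type system.

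\section{Introduction}
Consider a linear control system
\begin{equation}\label{eq:sys}
\dot x(t)=\A x(t)+\B u(t),
\end{equation}
where $\A$ generates a $C_0$-semigroup $S(t)=\e^{\A t}$ in a complex Hilbert or Banach space $X$, and the input operator $\B$ is bounded or admissible. If every state can be driven to zero in finite time, then the system is completely stabilizable, that is, stabilizable with any decay rate. Our aim is to find all the semigroups for which the converse is true for every $\B$.

When $S(t)$ is a group in a Hilbert space, complete stabilizability implies exact controllability. This is the theorem of Megan \cite{Megan} and Zabczyk \cite{Zab76,Zab92}. For unitary groups, exponential stabilizability is enough, by Russell's principle \cite{Russell,KLiu}. The Megan--Zabczyk theorem was extended to surjective semigroups in \cite{RK,ZXG}. Rabah, Sklyar and Barkhayev \cite[Section~2]{RSB} raised the question of the conditions under which it extends to null controllability. They compared two semigroups, both decaying faster than any exponential, of which only one vanishes in finite time. Hence the answer cannot be read from the spectrum alone. They also conjectured that the two properties are equivalent for neutral type systems, and later treated a class of retarded systems \cite{BRS}.

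Since then, stabilizability and complete stabilizability have been characterized by weak observability inequalities \cite{TWX,LWXY}. Several parabolic equations have been found to be completely stabilizable and not null controllable (see \cite{LWXY} and references therein). A compactness--uniqueness method for null controllability is developed in \cite{Olive}. To our knowledge, no necessary and sufficient condition on the semigroup was known.

We show that the condition is \emph{finite descent}:
\begin{equation}\label{eq:descent}
\Img S(t_0+1)=\Img S(t_0)\quad\text{for some } t_0\ge0 .
\end{equation}
Its sufficiency follows from the classical argument, applied in a quotient space. The main point is its necessity. For \emph{every} semigroup which violates (\ref{eq:descent}), we construct a bounded $\B$ such that (\ref{eq:sys}) is completely stabilizable and is not exactly null controllable at any time (Theorem~\ref{th:main}). No compactness, basis or spectral assumption is made. In a separable Hilbert space, the system may also be taken approximately controllable at every positive time. Stabilizability is understood in the open-loop sense of Definition~\ref{def:stab}. For bounded $\B$ in Hilbert spaces, this is the usual stabilizability by bounded feedback.

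Section~\ref{prel} contains the definitions and the auxiliary results. In Section~\ref{abstract} we prove the main theorem and find the critical decay rate. We then show that, in Hilbert spaces, the same alternative occurs with finitely many inputs, under small distributed input delays. Section~\ref{neutral} identifies the neutral type systems of finite descent and proves the conjecture of \cite{RSB} for them, with initial data in $H^1$. The dual result is stated in Section~\ref{observ}, and Section~\ref{examples} gives examples.

\section{Preliminary results}\label{prel}
Unless otherwise stated, $X$ and the input space $U$ are complex Banach spaces.

\subsection{Controllability and stabilizability}
Let $X_{-1}$ be the completion of $X$ for the norm $\|(\beta-\A)^{-1}x\|$, $\beta\in\rho(\A)$. An operator $\B\in\Lin(U,X_{-1})$ is \emph{admissible} if
$$
\R_tu=\int_0^tS(t-s)\B u(s)\dd s
$$
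defines a bounded operator from $L_2(0,t;U)$ to $X$ for each $t>0$. The trajectories $x(t)=S(t)x_0+\R_tu$ are then continuous in $X$ \cite{Weiss}. We call $\B$ \emph{bounded} if $\B\in\Lin(U,X)$. An operator $G\in\Lin(X)$ commuting with the semigroup extends to $X_{-1}$. If $\B$ is admissible, so is $G\B$, and its input map is $G\R_t$.

\begin{definition}\label{def:stab}
System (\ref{eq:sys}), or the pair $(\A,\B)$, is exactly null controllable if $\Img S(T)\subset\Img\R_T$ for some $T>0$. It is $\omega$-stabilizable, where $\omega\in\Rset$, if for every $x_0\in X$ there is a control such that
$$
\e^{\omega t}u\in L_2(0,\infty;U),\qquad \e^{\omega t}x\in L_2(0,\infty;X).
$$
It is completely stabilizable if it is $\omega$-stabilizable for all $\omega$.
\end{definition}

If $X$ and $U$ are Hilbert spaces and $\B$ is bounded, $\omega$-stabilizability is equivalent to the existence of $\F\in\Lin(X,U)$ such that $\e^{(\A+\B\F)t}$ has growth bound less than $-\omega$. This is \cite[Part IV, Theorem 3.3]{Zab92}, applied to $\A+\omega I$.

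Exact null controllability clearly implies complete stabilizability. By the open mapping theorem, the null controls may be chosen with $\|u\|\le C\|x_0\|$. Extending them by zero, we obtain
\begin{equation}\label{eq:obs}
\|S(T)^*\varphi\|\le C\|\R_T^*\varphi\|,\qquad \varphi\in X^*,
\end{equation}
for all large $T$, with $C$ independent of $T$. In Hilbert spaces, (\ref{eq:obs}) for one $T$ conversely implies exact null controllability \cite{Douglas}.

\begin{lemma}\label{lem:uniform}
If $(\A,\B)$ is $\omega$-stabilizable, there are $M,\varepsilon>0$ such that every $x_0$ admits a control with
$$
\|\e^{\omega t}u\|_{L_2}\le M\|x_0\|,\qquad \|x(t)\|\le M\e^{-(\omega+\varepsilon)t}\|x_0\|,\quad t\ge0 .
$$
\end{lemma}
\begin{proof}
The argument is standard. Replacing $\A$ by $\A+\omega I$, we may take $\omega=0$. The triples $(x_0,u,x)$ which satisfy (\ref{eq:sys}) form a closed subspace of $X\times L_2\times L_2$, and its projection to $X$ is onto. So $u$ can be chosen with $\|u\|_{L_2}+\|x\|_{L_2}\le C\|x_0\|$. Then $\|x(t_1)\|\le\|x_0\|/2$ for some $t_1\in[1,1+4C^2]$. We start again from $x(t_1)$, and so on.
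\end{proof}

The next two lemmas are used to build input operators.

\begin{lemma}\label{lem:channel}
Let $\tau>0$.
\begin{enumerate}
\item If $G\in\Lin(X)$ commutes with the semigroup and $\|S(\tau)-G\|<\e^{-\omega\tau}$, then $(\A,G)$ is $\omega$-stabilizable.
\item Let $\nu\ne0$ be such that $S(\tau)-\nu I$ is not onto, and let $\B=(S(\tau)-\nu I)\B'$ with $\B'$ bounded. Then (\ref{eq:obs}) fails for all $T$ and $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Put $y_k=(S(\tau)-G)^{k-1}x_0$. Take $u=0$ on $[0,\tau)$ and
$$
u(k\tau+s)=-\tau^{-1}S(s)y_k,\qquad 0\le s<\tau,\quad k\ge1 .
$$
By induction, $x(k\tau)=S(\tau)y_k$. Thus $u$ and $x$ are $O(\|S(\tau)-G\|^{k-1})$ on $[k\tau,(k+1)\tau)$.

2. There are unit vectors $\varphi_i\in X^*$ with $(S(\tau)-\nu I)^*\varphi_i\to0$. Since $\R_T=(S(\tau)-\nu I)\R_T'$, we have $\R_T^*\varphi_i\to0$. On the other hand, $\|S(l\tau)^*\varphi_i\|\to|\nu|^l>0$ for every integer $l\ge T/\tau$. So $S(T)^*\varphi_i$ does not tend to zero.
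\end{proof}

\begin{lemma}\label{lem:sum}
Let $\B_j\in\Lin(U_j,X)$, $j\ge1$. Suppose that for each finite family $(\B_1,\dots,\B_n)$, acting on $U_1\oplus\dots\oplus U_n$, inequality (\ref{eq:obs}) fails for all $T$ and $C$. Then there are $\delta_j>0$ such that
$$
\B(u_1,u_2,\dots)=\sum_{j\ge1}\delta_j\B_ju_j
$$
is bounded on the $\ell_2$-sum of the spaces $U_j$, and $(\A,\B)$ is not exactly null controllable.
\end{lemma}
\begin{proof}
We may assume that $\|\B_j\|\le1$. Let $\R^{(n)}_T$ be the input map of the $n$th family. Choose $\varphi_n$ with
$$
\|S(n)^*\varphi_n\|=1,\qquad \|\R_n^{(n)*}\varphi_n\|\le1/n .
$$
Then choose $\delta_j\in(0,2^{-j}]$ decreasing so fast that, for every $n$,
$$
\Big(\sum_{j>n}\delta_j^2\Big)^{1/2}\sqrt n\,\sup_{t\le n}\|S(t)\|\,\|\varphi_n\|\le1/n .
$$
The input map of $\B$ satisfies $\|\R_n^*\varphi_n\|\le2/n$. Hence (\ref{eq:obs}) cannot hold for all large $T$ with the same constant.
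\end{proof}

\subsection{Descent and the surjectivity spectrum}
\begin{definition}
The semigroup has finite descent if (\ref{eq:descent}) holds, and infinite descent otherwise. We put
$$
\Sigma=\{\mu\in\Cset\setminus\{0\}:\ \mu I-S(1)\ \text{is not onto}\},\qquad
\omega_*=\sup_{\mu\in\Sigma}(-\ln|\mu|),
$$
with $\omega_*=-\infty$ if $\Sigma$ is empty.
\end{definition}
Thus $\omega_*=+\infty$ means that $\Sigma$ accumulates at $0$. Note that
\begin{equation}\label{eq:boundary}
\lambda\in\partial\sigma(\A)\quad\Longrightarrow\quad \e^\lambda\in\Sigma .
\end{equation}
Indeed, the resolvent is unbounded near $\lambda$, so $\lambda-\A$ is not onto, and $\e^\lambda-S(1)=(\lambda-\A)\int_0^1\e^{\lambda(1-s)}S(s)\dd s$.

\begin{lemma}\label{lem:quotient}
Suppose that (\ref{eq:descent}) holds, and let $\widetilde S(t)$ be the semigroup induced on $X/N$, where $N=\Ker S(t_0)$. Then $\Sigma$ is the set of all $\mu\in\Cset$ for which $\mu I-\widetilde S(1)$ is not onto. In particular, $\omega_*<+\infty$.
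\end{lemma}
\begin{proof}
Condition (\ref{eq:descent}) means that $X=\Img S(1)+N$, that is, $\widetilde S(1)$ is onto. For $\mu\ne0$, the operator $\mu I-S(1)$ is invertible on $N$, where $S(1)$ is nilpotent. So it is onto in $X$ if and only if it is onto in $X/N$. Finally, surjectivity is an open condition, so $\Sigma$ avoids a neighbourhood of $0$.
\end{proof}

The inequality $\omega_*<+\infty$ does not imply finite descent, but it gives a decomposition of the space. We call $h\in X$ \emph{small} if $\|S(t)h\|=O(\e^{-\omega t})$ for all $\omega$. Statement 3 below is the decomposition of Gonz\'alez, Mbekhta and Oudghiri \cite{GMO}. We need one of its two parts to be the range of an input operator.

\begin{lemma}\label{lem:core}
Let $\omega_*<+\infty$. There are a Banach space $U_0$, a $C_0$-group $S_0(t)$ on $U_0$, and an operator $\B_0\in\Lin(U_0,X)$ with range $Y$, such that:
\begin{enumerate}
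\item $U_0$ is a Hilbert space if $X$ is;
\item $S(t)\B_0=\B_0S_0(t)$, and hence $S(t)Y=Y$, for all $t\ge0$;
\item every $x\in X$ is of the form $h+y$, with $h$ small and $y\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $0<r<\e^{-\omega_*}$. Let $U_0$ be the space of sequences $v=(v_j)_{j\ge0}$ in $X$ such that
$$
v_j=S(1)v_{j+1}\quad(j\ge0),\qquad \|v\|^2=\sum_{j\ge0}r^{2j}\|v_j\|^2<\infty .
$$
Put $\B_0v=v_0$ and $S_0(t)v=(S(t)v_j)_{j\ge0}$. This semigroup is strongly continuous by dominated convergence. It extends to a group, because $S_0(1)$ has the bounded inverse $v\mapsto(v_{j+1})_{j\ge0}$. This gives 1 and 2.

We use Leiterer's theorem \cite[Theorem 3.2.1]{LN}. It states that if $V(\mu)$ is an analytic family of surjective bounded operators between Banach spaces on an open set of $\Cset$, then $V(\mu)f(\mu)=g(\mu)$ has an analytic solution for every analytic $g$. Hence there is a Laurent series $f(\mu)=\sum_{j\in\mathbb Z}f_j\mu^j$, convergent for $0<|\mu|<\e^{-\omega_*}$, with $(\mu I-S(1))f(\mu)=x$. Comparing the coefficients, we get
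$$
x=f_{-1}-S(1)f_0,\qquad f_{j-1}=S(1)f_j\quad(j\ne0).
$$
The sequence $(f_j)_{j\ge0}$ belongs to $U_0$, so $S(1)f_0\in Y$. Moreover, $\|S(j)f_{-1}\|^{1/j}=\|f_{-1-j}\|^{1/j}\to0$, so $f_{-1}$ is small.
\end{proof}

Since $Y=S(T+1)Y$, we also have
\begin{equation}\label{eq:core}
\Img S(T)\subset Y\ \text{for some }T\quad\Longrightarrow\quad\text{the descent is finite.}
\end{equation}

\subsection{Two technical lemmas}
Let $\M$ be the convolution algebra of compactly supported complex measures on $[0,\infty)$. For $m\in\M$ we put $S[m]x=\int S(s)x\dd m(s)$, so that $S[m_1*m_2]=S[m_1]S[m_2]$. The first lemma is a scalar form of Henry's theorem on small solutions \cite{Henry}.

\begin{lemma}\label{lem:small}
Let $\psi:[0,\infty)\to\Cset$ be continuous and $O(\e^{-\omega t})$ for all $\omega$. Let $m\in\M$, $m\ne0$, and $c=\min\operatorname{supp}m$. If $\int\psi(t+s)\dd m(s)=0$ for all $t\ge0$, then $\psi(t)=0$ for $t\ge c$.
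\end{lemma}
\begin{proof}
Extend $\psi$ by zero to $t<0$. The function $\chi(t)=\int\psi(t+s)\dd m(s)$ has compact support in $(-\infty,0]$. The Laplace transforms satisfy $\hat\chi(\lambda)=\hat\psi(\lambda)\int\e^{\lambda s}\dd m(s)$. Thus the entire function $\hat\psi$ is a quotient of two functions of exponential type, and it is of exponential type by Lindel\"of's theorem. By the Paley--Wiener theorem, $\psi$ has compact support. If $\psi\ne0$, Titchmarsh's convolution theorem gives $\max\operatorname{supp}\psi-c=\max\operatorname{supp}\chi\le0$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\B$ be admissible and $\dim U<\infty$. Let $Z\subset X$ be a subspace, not necessarily closed, which is invariant under all the operators $S[m]$. If $\Img S(T)\subset\Img\R_T+Z$, then $\Img S[m]\subset Z$ for some nonzero $m\in\M$.
\end{lemma}
\begin{proof}
Fix a real $\beta\in\rho(\A)$ and a basis $e_1,\dots,e_p$ of $U$. Put $b_j=(\beta-\A)^{-1}\B e_j\in X$. Then
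$$
\R_Tu=(\beta-\A)\sum_jS[\check u_j]b_j,\qquad \check u_j(s)=u_j(T-s),\quad 0\le s\le T .
$$
The functional $\ell(m)=\int\e^{\beta s}\dd m(s)$ is multiplicative on $\M$. Take $g\in C_c^\infty(0,1)$ with $\ell(g)\ne0$, and let $g_T=g(\cdot-T)$. We have $S[g](\beta-\A)=S[\beta g+g']$ on $X$, and $\ell(\beta g+g')=0$. Apply $S[g]$ to the assumed inclusion. For every $x\in X$ we find $m_j\in\M$ such that
\begin{equation}\label{eq:module}
S[g_T]x-\sum_jS[m_j]b_j\in Z,\qquad \ell(m_j)=0 .
\end{equation}
Taking $x=b_1,\dots,b_p$, we obtain a matrix $Q$ over $\M$ with $\sum_jS[Q_{ij}]b_j\in Z$ and $(\ell(Q_{ij}))=\ell(g_T)I$. Multiplication by the adjugate matrix gives $S[\det Q]b_j\in Z$ for all $j$. By (\ref{eq:module}), the measure $m=g_T*\det Q$ satisfies $\Img S[m]\subset Z$. It is not zero, since $\ell(m)=\ell(g_T)^{p+1}$.
\end{proof}

\begin{corollary}\label{cor:annih}
Suppose that $S[m]=0$ for some nonzero $m\in\M$. Then the descent is finite if and only if $\omega_*<+\infty$.
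\end{corollary}
\begin{proof}
One implication is in Lemma~\ref{lem:quotient}. Let $\omega_*<+\infty$ and $c=\min\operatorname{supp}m$. Lemma~\ref{lem:small}, applied to $\psi(t)=\varphi(S(t)h)$ with $\varphi\in X^*$, gives $S(c)h=0$ for all small $h$. By Lemma~\ref{lem:core}, $\Img S(c)\subset Y$, and (\ref{eq:core}) applies.
\end{proof}

\section{The abstract system: from stabilizability to controllability}\label{abstract}
\subsection{Arbitrary input operators}
We begin with the sufficient condition. The idea is that of \cite{Russell,Zab76,RK}, used modulo the states which vanish without control.

\begin{proposition}\label{prop:suff}
Let the descent be finite and $\B$ admissible. If system (\ref{eq:sys}) is $\omega$-stabilizable for some real $\omega\ge\omega_*$, then it is exactly null controllable.
\end{proposition}
\begin{proof}
Let $N=\Ker S(t_0)$ and let $\pi:X\to X/N$ be the quotient map. We may assume that $N\ne X$. For a bounded operator $V$, let $k(V)$ be the supremum of the radii of the balls centred at $0$ which are contained in the image of the unit ball. By the formula of Makai and Zem\'anek \cite{MZ},
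$$
\lim_{j\to\infty}k(V^j)^{1/j}=\min\{|\mu|:\ \mu I-V\text{ is not onto}\}.
$$
By Lemma~\ref{lem:quotient}, $k(\widetilde S(j))^{1/j}\to\e^{-\omega_*}\ge\e^{-\omega}$. With $M$ and $\varepsilon$ from Lemma~\ref{lem:uniform}, we can therefore fix an integer $T$ such that
$$
M\e^{-(\omega+\varepsilon)T}\le k_T/4,\qquad k_T=k(\widetilde S(T)).
$$

Each $\xi\in X/N$ is of the form $\pi S(T)x_0$ with $\|x_0\|\le2\|\xi\|/k_T$. The control which Lemma~\ref{lem:uniform} associates with $x_0$ satisfies
$$
\|\xi+\pi\R_Tu\|\le\tfrac12\|\xi\|,\qquad \|u\|_{L_2(0,T)}\le C\|\xi\| .
$$
We repeat this with $\xi+\pi\R_Tu$ in place of $\xi$, and sum the resulting series of controls. It follows that $\pi\R_T$ is onto. Hence every state can be driven into $N$ at time $T$. With zero control afterwards, it vanishes at time $T+t_0$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
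For a $C_0$-semigroup in a Banach space $X$, the following statements are equivalent.
\begin{enumerate}
\item The semigroup has finite descent.
\item For every Banach space $U$ and every admissible $\B$, system (\ref{eq:sys}) is completely stabilizable if and only if it is exactly null controllable.
\item The same equivalence holds for every Banach space $U$ and every bounded $\B$.
\end{enumerate}
If $X$ is a Hilbert space and the descent is infinite, there is $\B\in\Lin(X)$ for which the system is completely stabilizable by bounded feedbacks and is not exactly null controllable. If $X$ is also separable, $\B$ may be chosen with dense range, so that $\Img\R_T$ is dense for every $T>0$.
\end{theorem}
\begin{proof}
Statement 1 implies 2 by Lemma~\ref{lem:quotient} and Proposition~\ref{prop:suff}, and 2 obviously implies 3. Suppose now that the descent is infinite. We construct a bounded $\B$ which contradicts 3.

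\medskip\noindent\emph{Step 1: the case $\omega_*=+\infty$.}
Put
$$
\tau_k=2^{-k},\qquad s_j=\sum_{k\ge j}\tau_k=2^{1-j},\qquad M_0=\sup_{t\le1}\|S(t)\| .
$$
The operator $S(1)-\mu I$ is the product of the operators $S(\tau_k)-\nu I$ over the roots of $\nu^{2^k}=\mu$. If $\mu\in\Sigma$, one of these factors is not onto. Since $\Sigma$ accumulates at $0$, we can choose $\nu_k\ne0$, $k\ge1$, such that $S(\tau_k)-\nu_kI$ is not onto and
$$
M_0\Big(\prod_{k\ge1}(1+|\nu_k|)-1\Big)\le\frac12 .
$$
We define the infinite product of the factors $S(\tau_k)-\nu_kI$, $k\ge j$, by its expansion
$$
G_j=\sum_E\Big(\prod_{k\in E}(-\nu_k)\Big)\,S\Big(s_j-\sum_{k\in E}\tau_k\Big),
$$
where $E$ runs over the finite subsets of $\{j,j+1,\dots\}$. The series converges absolutely in $\Lin(X)$, and $G_j$ commutes with the semigroup. Separating the term $E=\emptyset$, we get
\begin{equation}\label{eq:close}
\|G_j-S(s_j)\|\le M_0\Big(\prod_{k\ge j}(1+|\nu_k|)-1\Big)\le\frac12 .
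\end{equation}
Separating the sets $E$ which contain $j$ from the others, we get
$$
G_j=(S(\tau_j)-\nu_jI)\,G_{j+1}.
$$

Thus $G_1,\dots,G_n$ have the common factor $S(\tau_n)-\nu_nI$. By the second part of Lemma~\ref{lem:channel} and by Lemma~\ref{lem:sum}, there are $\delta_j>0$ such that the system with
$$
U=\ell_2(X),\qquad \B u=\sum_{j\ge1}\delta_jG_ju_j
$$
is not exactly null controllable. By (\ref{eq:close}) and the first part of Lemma~\ref{lem:channel}, the input $u_j$ alone gives $\omega$-stabilizability for every $\omega<2^{j-1}\ln2$. Hence the system is completely stabilizable. By (\ref{eq:close}), $G_jx\to x$ for all $x$, so the range of $\B$ is dense.

\medskip\noindent\emph{Step 2: the case $\omega_*<+\infty$.}
Take the operator $\B_0$ of Lemma~\ref{lem:core}. Its input map is
$$
\R_Tu=\B_0\int_0^TS_0(T-s)u(s)\dd s .
$$
Let $x_0=h+\B_0v$ with $h$ small. The control equal to $-S_0(s)v$ for $s\le1$, and to zero afterwards, gives $x(t)=S(t)h$ for $t\ge1$. So $(\A,\B_0)$ is completely stabilizable. Since $\Img\R_T\subset Y$, it is not exactly null controllable, by (\ref{eq:core}). The three statements are therefore equivalent.

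\medskip\noindent\emph{Step 3: dense range when $\omega_*<+\infty$.}
Let $X$ be a separable Hilbert space and let $(b_j)$ be dense in $X$. We regard each $b_j$ as a scalar input operator. If none of the families $(\B_0,b_1,\dots,b_n)$ gives exact null controllability, then (\ref{eq:obs}) fails for each of them. Lemma~\ref{lem:sum} provides the required operator.

Otherwise, Lemma~\ref{lem:det} applies with $Z=Y$, and $\Img S[m]\subset Y$ for some $m\ne0$. Write $S[m]=S(c)S[m_0]$, where $m_0$ is the translate of $m$ with $\min\operatorname{supp}m_0=0$. As $Y=S(c)Y$, we have
$$
\Img S[m_0]\subset W:=Y+\Ker S(c).
$$
We claim that $W$ is dense. Let $\varphi\in X^*$ vanish on $W$, and let $x=h+y$ as in Lemma~\ref{lem:core}. The function $\psi(t)=\varphi(S(t)x)=\varphi(S(t)h)$ decays faster than any exponential, and
$$
\int\psi(t+s)\dd m_0(s)=\varphi\big(S[m_0]S(t)x\big)=0,\qquad t\ge0 .
$$
Lemma~\ref{lem:small} gives $\varphi(x)=\psi(0)=0$, which proves the claim.

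Now put $\B(v,w)=\B_0v+w$ on $U_0\oplus\Ker S(c)$. This operator has dense range, and the system is completely stabilizable by Step 2. All the states reachable from zero belong to $W$. Exact null controllability at time $T$ would give $\Img S(T+c)\subset S(c)W=Y$, contrary to (\ref{eq:core}).

\medskip\noindent\emph{Step 4: the input space.}
If $X$ is a Hilbert space, so are all the input spaces constructed above. By the polar decomposition, $\B=(\B\B^*)^{1/2}V$ and $(\B\B^*)^{1/2}=\B V^*$ with $\|V\|\le1$. So $\B$ may be replaced by $(\B\B^*)^{1/2}\in\Lin(X)$. Bounded stabilizing feedbacks exist by the remark which follows Definition~\ref{def:stab}.
\end{proof}

We can also say exactly when a single decay rate is enough. The case $\omega=0$ describes the scope of Russell's principle for null controllability.

\begin{corollary}\label{cor:rate}
Let $\omega\in\Rset$. Then $\omega$-stabilizability implies exact null controllability for all admissible $\B$ (equivalently, for all bounded $\B$) if and only if the descent is finite and $\omega\ge\omega_*$.
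\end{corollary}
\begin{proof}
By Proposition~\ref{prop:suff} and Theorem~\ref{th:main}, only the case $\omega<\omega_*$ remains. Take $\mu\in\Sigma$ with $|\mu|<\e^{-\omega}$, and apply both parts of Lemma~\ref{lem:channel} to $\B=S(1)-\mu I$.
\end{proof}

\begin{corollary}
If the operators $S(t)$ are injective, the statements of Theorem~\ref{th:main} hold if and only if the semigroup extends to a group. If $S(t)$ is compact for some $t$, they hold if and only if $S(t)$ has finite rank for some $t$.
\end{corollary}
\begin{proof}
Let the descent be finite, so that $\widetilde S(t)$ is onto for all $t$. In the first case $N=\{0\}$, and $S(1)$ is invertible. In the second case, $\widetilde S(t)$ is compact and onto for some $t$, so $\dim X/N<\infty$. The converse statements are clear.
\end{proof}

Thus, among the semigroups with backward uniqueness, the group assumption of Megan and Zabczyk cannot be weakened.

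\subsection{Finitely many inputs}
Theorem~\ref{th:main} allows infinite dimensional input spaces. We now keep the given inputs and add only a distributed delay. Fix $\tau>0$. For a real function $\kappa\in L_2(0,\tau)$, consider
\begin{equation}\label{eq:delayed}
\dot x(t)=\A x(t)+\B\Big(u(t)+\int_0^\tau\kappa(s)u(t-s)\dd s\Big),\qquad u(t)=0\ \text{ for }t<0 .
\end{equation}
Stabilizability of (\ref{eq:delayed}) is defined as in Definition~\ref{def:stab}. Exact null controllability means that both $u$ and $x$ can be made to vanish after a time independent of $x_0$.

As in Artstein's reduction \cite{Artstein}, we associate with (\ref{eq:delayed}) the input operator
$$
\B_\kappa=G_\kappa\B,\qquad G_\kappa=S(\tau)+\int_0^\tau\kappa(s)S(\tau-s)\dd s .
$$
It is admissible if $\B$ is, and bounded if $\B$ is. The trajectory of $(\A,\B_\kappa)$ which starts at $S(\tau)x_0$ is $y(t)=S(t+\tau)x_0+G_\kappa\R_tu$. This is the state of (\ref{eq:delayed}) at time $t+\tau$ when the control is switched off at time $t$. In particular,
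$$
\|y(t)\|\le C\big(\|x(t)\|+\|u\|_{L_2(t-\tau,t)}\big).
$$
Every state enters $\Img S(\tau)$ at time $\tau$ without control. Therefore (\ref{eq:delayed}) is exactly null controllable if and only if $(\A,\B_\kappa)$ is. Also, if (\ref{eq:delayed}) is completely stabilizable, so is $(\A,\B_\kappa)$.

We write $\hat\kappa(\lambda)=\int_0^\tau\e^{-\lambda s}\kappa(s)\dd s$ and
$$
\Omega=\{\kappa\in L_2(0,\tau;\Rset):\ 1+\hat\kappa(\lambda)\ne0\ \text{ for all }\lambda\in\sigma(\A)\}.
$$

\begin{theorem}\label{th:finite}
Let $X$ be a Hilbert space, $\dim U<\infty$, and $\B$ admissible. Suppose that $(\A,\B)$ is completely stabilizable. The following statements hold for system (\ref{eq:delayed}) and for the pair $(\A,\B_\kappa)$.
\begin{enumerate}
\item The set $\Omega$ is a dense $G_\delta$ in $L_2(0,\tau;\Rset)$, and the system is completely stabilizable for all $\kappa\in\Omega$.
\item If the descent is finite, $\Omega$ contains a neighbourhood of $0$, and the system is exactly null controllable for all $\kappa\in\Omega$.
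\item If the descent is infinite, the kernels $\kappa$ for which the system is exactly null controllable form a set of the first category.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $H^2_\omega$ denote the vector-valued Hardy spaces of the half-plane $\real\lambda>-\omega$. By the Paley--Wiener theorem, $\omega$-stabilizability means that for every $x_0$ there are $\hat x,\hat v\in H^2_\omega$ with
\begin{equation}\label{eq:laplace}
(\lambda-\A)\hat x(\lambda)=x_0+\B\hat v(\lambda).
\end{equation}
We first recall why $\sigma(\A)$ is discrete (compare \cite{JZ}). By (\ref{eq:laplace}), $X\subset(\lambda-\A)X+\Img\B$ for all $\lambda\in\Cset$. Also $X_{-1}=(\lambda-\A)X+X$. So the range of $\lambda-\A:X\to X_{-1}$ has finite codimension for all $\lambda$. The index of this semi-Fredholm family is constant, hence zero, and the analytic Fredholm theorem applies.

For each $\lambda$, the condition $\hat\kappa(\lambda)=-1$ defines a closed affine set which does not contain $0$ and is therefore nowhere dense. Since $\sigma(\A)$ is countable, $\Omega$ is a dense $G_\delta$.

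Fix $\kappa\in\Omega$ and $\omega$. As $|\lambda|\to\infty$ in $\real\lambda\ge-\omega$, we have $\hat\kappa(\lambda)\to0$. So $1+\hat\kappa$ has finitely many zeros $z_1,\dots,z_l$ there, counted with multiplicity. They belong to $\rho(\A)$. Choose $\beta\in\rho(\A)$ with $\real\beta<-\omega$. For any $z$, equation (\ref{eq:laplace}) implies
$$
(\lambda-\A)\Big[\frac{\lambda-z}{\lambda-\beta}\,\hat x-\frac{\beta-z}{\lambda-\beta}\,(\beta-\A)^{-1}x_0\Big]
=(z-\A)(\beta-\A)^{-1}x_0+\B\,\frac{\lambda-z}{\lambda-\beta}\,\hat v .
$$
The bracket belongs to $H^2_\omega$, and $(z-\A)(\beta-\A)^{-1}$ is invertible for $z\in\rho(\A)$. Use this successively for $z=z_1,\dots,z_l$. We find that, for every $x_0$, equation (\ref{eq:laplace}) has a solution with
$$
\hat x\in H^2_\omega,\qquad \hat v\in p\,H^2_\omega,\qquad p(\lambda)=\prod_{i=1}^l\frac{\lambda-z_i}{\lambda-\beta}.
$$
The function $p/(1+\hat\kappa)$ is bounded and analytic in the half-plane. Hence $\hat u=\hat v/(1+\hat\kappa)\in H^2_\omega$, and $v=u+\kappa*u$. This proves that (\ref{eq:delayed}) is $\omega$-stabilizable.

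\medskip
2. The spectrum is discrete, so by (\ref{eq:boundary}) and Lemma~\ref{lem:quotient} it lies in a right half-plane. On this half-plane $|\hat\kappa|<1$ when $\|\kappa\|$ is small. The assertion on controllability follows from statement 1 and Theorem~\ref{th:main}.

\medskip
3. We may assume that $(\A,\B_\kappa)$ is exactly null controllable for at least one $\kappa$. Then Lemma~\ref{lem:det}, with $Z=\{0\}$, and Corollary~\ref{cor:annih} give $\omega_*=+\infty$.

We use the Gearhart--Pr\"uss theorem \cite{Pruss}: in a Hilbert space, if the resolvent exists and is bounded on the line $\real\lambda=b$, then the circle $|\mu|=\e^b$ lies in $\rho(S(1))$. Since $\sigma(\A)$ is discrete, there are arbitrarily large negative numbers $b$ such that the resolvent is unbounded on $\{\real\lambda=b\}\cap\rho(\A)$. For each such $b$ there are $\lambda_i$ and $\varphi_i\in D(\A^*)$ with
\begin{equation}\label{eq:quasi}
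\real\lambda_i=b,\qquad\|\varphi_i\|=1,\qquad(\lambda_i-\A)^*\varphi_i\to0 .
\end{equation}

By (\ref{eq:obs}), every kernel giving exact null controllability belongs to one of the closed sets
$$
E_n=\{\kappa:\ \|S(n)^*\varphi\|\le n\|\R_n^*G_\kappa^*\varphi\|\ \text{ for all }\varphi\}.
$$
Suppose that some $E_n$ contains a ball centred at $\kappa_0$. We claim that, if $b$ is negative and large enough, then for every $\lambda=b+\mathrm i\xi$, $\xi\in\Rset$, this ball contains a kernel with $1+\hat\kappa(\lambda)=0$.

The real solutions of $q''+\xi^2q=0$ satisfy $|q(t)|\le C(1+t)\|q\|_{L_2(0,1)}$ for $t\ge0$, with $C$ independent of $\xi$. For $|\xi|\le2$, this follows from $|q(t)|\le|q(0)|+t|q'(0)|$ and compactness. For $|\xi|\ge2$, direct integration gives $\|q\|_{L_2(0,1)}\ge\frac12\sup|q|$. Let $P_\lambda$ be the real space of the functions $f(t)=\e^{bt}q(t)$. For $b\le-1/\tau$, a change of scale gives
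$$
|f(t)|\le C'w_b(t)\|f\|_{L_2(0,\tau)},\qquad w_b(t)=|b|^{1/2}(1+|b|t)\e^{bt},\qquad f\in P_\lambda .
$$
As $b\to-\infty$, we have $w_b(\tau)\to0$, and $w_b\to0$ weakly in $L_2(0,\tau)$. So the norm of the functional
$$
f\longmapsto f(\tau)+\int_0^\tau\kappa_0(s)f(\tau-s)\dd s
$$
on $P_\lambda\subset L_2(0,\tau)$ tends to zero, uniformly in $\xi$. By the Riesz theorem, a real perturbation of $\kappa_0$ of the same norm makes this functional vanish on $P_\lambda$. As $P_\lambda$ contains the real and imaginary parts of $\e^{\lambda t}$, the claim follows.

Fix $b$ for which both the claim and (\ref{eq:quasi}) hold. Take $\kappa_i$ in the ball with $1+\hat\kappa_i(\lambda_i)=0$. Then
$$
G_{\kappa_i}=S(\tau)-\e^{\lambda_i\tau}+\int_0^\tau\kappa_i(s)\big(S(\tau-s)-\e^{\lambda_i(\tau-s)}\big)\dd s .
$$
By (\ref{eq:quasi}), $(S(t)-\e^{\lambda_it})^*\varphi_i\to0$ uniformly on bounded intervals. Hence $G_{\kappa_i}^*\varphi_i\to0$, whereas $\|S(n)^*\varphi_i\|\to\e^{bn}>0$. This contradicts $\kappa_i\in E_n$. So all the sets $E_n$ are nowhere dense.
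\end{proof}

In a Hilbert space with a semigroup of infinite descent, any finite number of inputs which suffices for complete stabilizability thus also suffices for a counterexample to the equivalence.

\section{The neutral type system: descent and spectrum}\label{neutral}
We turn to the systems of \cite{RSB},
\begin{equation}\label{eq:neutral}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),\qquad
L\phi=\int_{-1}^0\big[A_2(\theta)\dot\phi(\theta)+A_3(\theta)\phi(\theta)\big]\dd\theta .
\end{equation}
Here $z_t(\theta)=z(t+\theta)$, the matrices $A_{-1}$ and $B$ are constant, and $A_2$, $A_3$ have entries in $L_2(-1,0)$. We allow $z(t)\in\Cset^n$. If the coefficients and the initial data are real, real controls are obtained by taking real parts. In $M_2=\Cset^n\times L_2(-1,0;\Cset^n)$, the system has the form (\ref{eq:sys}) with
$$
\A(v,\phi)=(L\phi,\dot\phi),\quad D(\A)=\{(v,\phi):\phi\in H^1,\ v=\phi(0)-A_{-1}\phi(-1)\},
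$$
and $\B u=(Bu,0)$. The characteristic matrix is
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\int_{-1}^0\e^{\lambda\theta}\big[\lambda A_2(\theta)+A_3(\theta)\big]\dd\theta .
$$
We use three known facts, which may be found in \cite[Section 3]{RSB}.
\begin{itemize}
\item[(a)] The spectrum of $\A$ consists of eigenvalues, the zeros of $\det\Delta$. For each nonzero eigenvalue $\mu$ of $A_{-1}$, it contains a sequence whose real parts tend to $\ln|\mu|$ \cite{RSR}.
\item[(b)] The operator $\B$ is admissible for the semigroup restricted to $D(\A)$, which we identify with $H^1(-1,0;\Cset^n)$.
\item[(c)] Every exponential decay rate can be obtained by a feedback $u=F_{-1}\dot z(t-1)+Fz_t$, with $F$ of the same form as $L$, if and only if
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n\quad(\lambda\in\Cset),\qquad
\operatorname{rank}\begin{pmatrix}\mu I-A_{-1}&B\end{pmatrix}=n\quad(\mu\ne0).
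\end{equation}
\end{itemize}
The conjecture of \cite{RSB} is that (\ref{eq:rank}) implies exact null controllability. The semigroups in $M_2$ and in $H^1$ are similar, so they have the same descent and the same $\omega_*$.

\begin{theorem}\label{th:strip}
For system (\ref{eq:neutral}) we have $\omega_*=-\inf\real\sigma(\A)$. The descent is finite if and only if $\sigma(\A)$ lies in a vertical strip.
\end{theorem}
\begin{proof}
Put $a=\inf\real\sigma(\A)$. By (\ref{eq:boundary}), $\omega_*\ge-a$.

Let $b<a$. By (a), no eigenvalue of $A_{-1}$ has modulus $\e^b$. On the line $\real\lambda=b$, the Riemann--Lebesgue lemma gives $\Delta(\lambda)/\lambda=I-\e^{-\lambda}A_{-1}+o(1)$ at infinity. Hence $\|\Delta(\lambda)^{-1}\|\le C/(1+|\lambda|)$ on this line. The solution of $(\lambda-\A)(v,\phi)=(w,\psi)$ is given by $\phi(\theta)=\e^{\lambda\theta}c+\chi(\theta)$, where
$$
\chi(\theta)=\int_\theta^0\e^{\lambda(\theta-s)}\psi(s)\dd s,\qquad
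\Delta(\lambda)c=w+\lambda A_{-1}\chi(-1)+L\chi .
$$
Since $\dot\chi=\lambda\chi-\psi$, the last right-hand side has norm at most $C(1+|\lambda|)\|(w,\psi)\|$. So the resolvent is bounded on the line. By the Gearhart--Pr\"uss theorem, $S(1)$ has no spectrum in $0<|\mu|<\e^a$. Thus $\omega_*=-a$.

By Corollary~\ref{cor:annih}, it remains to find $m\ne0$ with $S[m]=0$. Let $D$ be the matrix distribution supported in $[0,1]$ whose Laplace transform is $\Delta$. Let $z$ be a solution with $u=0$ and $z_0\in H^1$, extended by zero to $t<-1$. Then $D*z$ is supported in $[-1,0]$. Convolution with the adjugate of $D$ shows that $(\det D)*z$ is supported in $[-1,n-1]$.

Take $0\ne g\in C_c^\infty(0,1)$. The function $d=g*\det D$ is smooth, nonzero and supported in $[0,n+1]$, and $(d*z)(t)=0$ for $t\ge n$. For $m(s)=d(n+1-s)$, this gives
$$
\int m(s)z(s+\theta)\dd s=0,\qquad -1\le\theta\le0 .
$$
So $S[m]=0$ on $D(\A)$, and by density on $M_2$.
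\end{proof}

\begin{corollary}\label{cor:neutral}
Suppose that (\ref{eq:rank}) holds, and take $H^1$ as the state space. Replace $Bu$ in (\ref{eq:neutral}) by $B(u+\kappa*u)$, as in (\ref{eq:delayed}).
\begin{enumerate}
\item If $\sigma(\A)$ lies in a vertical strip, the system is exactly null controllable for all $\kappa\in\Omega$. This includes $\kappa=0$ and all sufficiently small $\kappa$.
\item Otherwise, for all $\kappa$ in a dense $G_\delta$ subset of $L_2(0,\tau;\Rset)$, the system is completely stabilizable and is not exactly null controllable.
\end{enumerate}
\end{corollary}
\begin{proof}
The closed-loop systems in (c) are again of neutral type. Their decay rate holds also in the graph norm of the generator, that is, for $\|z_t\|_{H^1}$. It then holds for $\|u\|_{L_2(t,t+1)}$. Hence $(\A,\B)$ is completely stabilizable in $H^1$ in the sense of Definition~\ref{def:stab}. By (b), Theorems~\ref{th:finite} and \ref{th:strip} give the result.
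\end{proof}

The second statement says nothing about the particular kernel $\kappa=0$.

\section{Final observability and detectability}\label{observ}
In this section, $X$ and the output spaces are Hilbert spaces. An output operator $\C$, defined on $D(\A)$, is admissible if $\C^*$ is an admissible input operator for $S(t)^*$. The pair $(\C,\A)$ is \emph{exactly finally observable} if, for some $T$ and $\gamma>0$,
$$
\int_0^T\|\C S(t)x\|^2\dd t\ge\gamma^2\|S(T)x\|^2,\qquad x\in D(\A).
$$
It is \emph{completely detectable} if $(\A^*,\C^*)$ is completely stabilizable. For bounded $\C$, this means that bounded output injections give every decay rate.

\begin{theorem}
Complete detectability is equivalent to exact final observability for all admissible $\C$ (equivalently, for all bounded $\C$) if and only if there are $t_0\ge0$ and $c>0$ such that
$$
\|S(t_0+1)x\|\ge c\,\|S(t_0)x\|,\qquad x\in X .
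$$
For the semigroup of (\ref{eq:neutral}), this holds if and only if $\sigma(\A)$ lies in a vertical strip.
\end{theorem}
\begin{proof}
By \cite{Douglas}, exact final observability is exact null controllability of $(\A^*,\C^*)$, and the displayed inequality is finite descent of $S(t)^*$. The first statement is thus Theorem~\ref{th:main} for the adjoint semigroup.

For (\ref{eq:neutral}), the adjoint semigroup is annihilated by $\bar m$, where $m$ is given in the proof of Theorem~\ref{th:strip}. The same proof shows that $S(1)^*$ has no spectrum in $0<|\mu|<\e^a$. For each $\lambda\in\sigma(\A)$, the number $\e^\lambda$ is an eigenvalue of $S(1)$, so $(\e^\lambda-S(1))^*$ is not onto. Hence the adjoint semigroup also has $\omega_*=-a$, and Corollary~\ref{cor:annih} applies.
\end{proof}

\section{Examples}\label{examples}
The first example shows that finite descent does not reduce to surjectivity and nilpotency. The second one illustrates Corollary~\ref{cor:neutral}. The third one shows that Theorem~\ref{th:main} is false in discrete time.

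\subsection*{Example 1.}
In $L_2(0,\infty)$, take the transport semigroup with singular absorption
$$
S(t)f(s)=\frac{w(s)}{w(s+t)}\,f(s+t),\qquad w(s)=\min(s,1).
$$
For every $t>0$, its range is $wL_2(0,\infty)$, which is dense and not closed. So the descent is finite, but the semigroup is not a direct sum of a surjective and a nilpotent semigroup. Its quotient by $\Ker S(1)=L_2(0,1)$ is the left shift in $L_2(1,\infty)$, and hence $\omega_*=0$. For every admissible $\B$, stabilizability with $\omega=0$ already implies exact null controllability.

\subsection*{Example 2.}
Let $\alpha\in\Rset$, and let $b\in L_2(-1,0)$ have nonzero integral. The system
$$
\dot z_1(t)=\alpha\dot z_1(t-1)+z_1(t-1)+u(t),\qquad
\dot z_2(t)=\int_{-1}^0b(\theta)z_1(t+\theta)\dd\theta
$$
satisfies (\ref{eq:rank}). Its semigroup is not surjective, since $z_2$ gains smoothness. We have
$$
\det\Delta(\lambda)=\lambda\big(\lambda-(\alpha\lambda+1)\e^{-\lambda}\big).
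$$
For $\alpha\ne0$, the zeros lie in a vertical strip. The system is exactly null controllable in $H^1$, and remains so under all small distributed input delays. For $\alpha=0$, the real parts of the roots of $\lambda\e^\lambda=1$ tend to $-\infty$. There are then arbitrarily small kernels $\kappa$ for which complete stabilizability holds and exact null controllability fails.

\subsection*{Example 3.}
Consider $x_{k+1}=Vx_k+\B u_k$, where $V$ is the right shift in $\ell_2$ and $\B$ is bounded. The ranges of $V^k$ decrease strictly. Nevertheless, complete stabilizability (defined with sums in place of integrals) implies exact null controllability.

Indeed, as in Lemma~\ref{lem:uniform}, there is $T$ such that every $x$ admits a control with $\|u\|\le C\|x\|$ and $\|V^Tx+\R_Tu\|\le\frac12\|V^Tx\|$. Let $P$ be the orthogonal projection onto $\Img V^T$. Iterating as in Proposition~\ref{prop:suff}, we get $\Img P\R_T=\Img V^T$. So $\Img\R_T$ has finite codimension. The increasing spaces $\Img\R_k$ are therefore equal, for large $k$, to a closed $V$-invariant subspace $W$. In the finite dimensional space $\ell_2/W$ the control has no effect, so complete stabilizability forces $V$ to be nilpotent there. Thus $\Img V^k\subset\Img\R_k$ for large $k$.

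The construction in Step 1 of Theorem~\ref{th:main} is not available here, because it needs time steps $\tau_k$ with a finite sum.

\section{Conclusion}
Complete stabilizability and exact null controllability coincide for all input operators precisely when the semigroup has finite descent. The critical decay rate is then given by the nonzero surjectivity spectrum of $S(1)$. For neutral type systems, this is the case of a spectrum contained in a vertical strip. Two questions are left open. One is whether Theorem~\ref{th:main} holds in Banach spaces when stabilization by bounded linear feedback is required. The other is to find the corresponding condition in discrete time.

\end{document}
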